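\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Wp}{\mathcal{W}_+}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\cSn}{\overline{\mathcal{S}}_n}
\newcommand{\nin}{n_{\rm in}}
\newcommand{\non}{n_{\rm on}}
\newcommand{\nout}{n_{\rm out}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Covariance Extension Equation with interpolation points on both sides of the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Lindquist proved that scalar analytic interpolation with degree and derivative constraints is well posed, and is solved by the Covariance Extension Equation, when the interpolation points lie in the open unit disc and the Pick matrix is positive definite. We extend their theorem to points of any multiplicity anywhere in the complex plane. Positive definiteness is replaced by an inertia condition, together with a condition on the values at points on the circle and at mirror pairs. For such data, each spectral polynomial that vanishes at no interpolation point determines exactly one interpolant. The dependence is real-analytic when no spectral zero lies on the circle. Under the usual normalization, and if no prescribed value is $-\frac12$, the interpolant is given by the same Riccati-type equation. The conditions are shown to be necessary in two classes of cases, and an application to fixed-order robust control is given.
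\end{abstract}

\section{Introduction}

A number of design and modeling problems lead to the following question. Let $z_0,\dots,z_m$ be distinct complex numbers, called \emph{nodes}, with multiplicities $n_0,\dots,n_m$. One seeks a \emph{Carath\'eodory function} $\varphi$, that is, a function analytic and with positive real part in the open unit disc $\D$, such that
\begin{equation}\label{interp}
\frac{\varphi^{(k)}(z_j)}{k!}=w_{jk},\qquad j=0,\dots,m,\quad k=0,\dots,n_j-1,
\end{equation}
and such that $\varphi$ is rational of degree at most
\[
n:=n_0+\dots+n_m-1 .
\]
The nodes are normally taken in $\D$. Since $\varphi$ is rational, however, \eqref{interp} also makes sense on the unit circle $\T$ and outside it. Such conditions arise, for instance, when a controller is not allowed to cancel the stable poles and zeros of a plant.

For nodes in $\D$ and a positive definite Pick matrix, the interpolants are parameterized by their spectral zeros. Existence is due to Georgiou \cite{G87}. Uniqueness and smoothness were proved for covariance extension by Byrnes, Lindquist, Gusev and Matveev \cite{BLGM}, and spectral zeros on $\T$ were included in \cite{G99}. Convex optimization gave a constructive theory \cite{BGL}, later extended to Sarason interpolation \cite{BGLM}. Another route is the Covariance Extension Equation (CEE) of Byrnes and Lindquist \cite{BL,BFL}. Cui and Lindquist \cite[Theorems 1 and 2]{CL} showed that the CEE solves \eqref{interp} for all nodes in $\D$. Its solution is unique, is smooth in the data, and has rank equal to $\deg\varphi$. Their later paper \cite{CL2} adds matrix-valued data with scalar spectral zeros, again for nodes in $\D$.

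Less is known for other nodes. Baratchart, Olivi and Seyfert \cite{BOS} obtained the parameterization by spectral zeros for nodes on the boundary. For nodes that all lie outside the domain of analyticity, Alpay and Lewkowicz \cite{AL} showed that arbitrary values can be matched with degree $n+1$, and they described a subset of these interpolants. Antoulas \cite{A} interpolates on both sides of the boundary in the special case where the nodes are the spectral zeros themselves. We know of no earlier theorem giving existence and uniqueness for freely assigned spectral zeros when some nodes lie outside $\overline\D$.

This paper proves such a theorem for scalar interpolants. The hypothesis is easiest to state when $z_i\bar z_j\ne1$ for all $i,j$. Form the Pick matrix of all the data by the usual formula. We require that
\begin{quote}
the block belonging to the nodes in $\D$ be positive definite, and its Schur complement be negative definite.
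\end{quote}
Section~\ref{sec:general} gives the version that allows nodes on $\T$ and mirror pairs $z,1/\bar z$. Under this hypothesis, existence, uniqueness, smoothness and the rank formula of \cite{CL} all persist, provided that the spectral zeros avoid the nodes and $\T$. The new step is the uniqueness argument. Two solutions are combined into a lossless interpolant of degree at most $2n$, and a count of zeros shows that it has fewer poles than the inertia of the Pick matrix demands. Existence then follows from local invertibility and an a priori bound, as in \cite{BLGM}.

Section~\ref{sec:CEE} recalls the CEE in a form that does not involve the nodes. Section~\ref{sec:general} defines the class of data and proves the counting results. Section~\ref{sec:main} contains the main theorems and examines how far their hypotheses are necessary. Section~\ref{sec:homotopy} treats homotopy continuation, and Section~\ref{sec:control} gives an application to robust control.

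\section{The Covariance Extension Equation}\label{sec:CEE}

Coefficients are complex unless otherwise stated. For a polynomial $p$ of degree at most $k$, put $p^\#(z):=z^k\overline{p(1/\bar z)}$. Here $k=n$ unless another value is indicated, and formal degrees add under multiplication. We write $N(p)$ and $\overline N(p)$ for the numbers of zeros in $\D$ and in $\overline\D$, counted with multiplicity. Set $v_k(z):=(1,z,\dots,z^{k-1})$.

Let $\Sn$ be the set of polynomials $\sigma(z)=1+\sigma_1z+\dots+\sigma_nz^n$ without zeros in $\overline\D$. These are the Schur polynomials of \cite{CL} with the coefficients in reverse order. The closure $\cSn$ consists of those without zeros in $\D$. The deformation $\sigma(tz)$, $0\le t\le1$, shows that $\Sn$ is connected.

We represent $\varphi$ by a pair of polynomials $(d,g)$, and use throughout the notation
\[
a=d-g,\qquad b=d+g,\qquad \varphi=\frac{b}{2a},\qquad \psi=\frac gd=\frac{2\varphi-1}{2\varphi+1}.
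\]
A pair of degree at most $n$ has the \emph{spectral polynomial} $\sigma$ if, for some $\rho>0$,
\begin{equation}\label{pos}
dd^\#-gg^\#=\rho^2\sigma\sigma^\#,
\end{equation}
that is, $|d|^2-|g|^2=\rho^2|\sigma|^2$ on $\T$.

Let $\mathbf d,\mathbf g,\boldsymbol\sigma$ be the columns of coefficients of $z,\dots,z^n$ in $d,g,\sigma$. Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and put $h:=(1,0,\dots,0)^*$ and $\Gamma:=J-\boldsymbol\sigma h^*$. The next result is essentially in \cite{BL,CL}. We include a proof to cover complex coefficients and spectral zeros on $\T$.

\begin{proposition}\label{prop:kernel}
Let $d,g$ have degree at most $n$, and let $\sigma\in\cSn$ and $\rho>0$. Then \eqref{pos} holds if and only if there is a Hermitian matrix $P$, necessarily unique, with
\begin{equation}\label{kernel}
d(z)\overline{d(\zeta)}-g(z)\overline{g(\zeta)}-\rho^2\sigma(z)\overline{\sigma(\zeta)}
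=(1-z\bar\zeta)\,v_n(z)Pv_n(\zeta)^* .
\end{equation}
In that case $P\ge0$ if and only if $N(d)=0$, and then $\varphi$ is a Carath\'eodory function of degree $\rank P$. If $n\ge1$, $d(0)=1$ and $g(0)=0$, then \eqref{kernel} is equivalent to
\begin{equation}\label{riccati}
\rho^2=1-h^*Ph,\qquad \mathbf d=\boldsymbol\sigma+\Gamma Ph,\qquad
P=\Gamma(P-Phh^*P)\Gamma^*+\mathbf g\mathbf g^* .
\end{equation}
\end{proposition}

\begin{proof}
The left member of \eqref{kernel} is a polynomial in $(z,\bar\zeta)$. Equation \eqref{pos} says that it vanishes when $z\bar\zeta=1$, which means that it is divisible by $1-z\bar\zeta$. This proves the first claim.

If $P\ge0$, then $|d|\ge\rho|\sigma|>0$ in $\D$. Conversely, let $N(d)=0$ and put $\eta:=\rho\sigma/d$. The rational row $(\psi,\eta)$ has norm one on $\T$, so it is analytic and contractive on $\overline\D$. By Pick's theorem the kernel
\[
\frac{1-\psi(z)\overline{\psi(\zeta)}-\eta(z)\overline{\eta(\zeta)}}{1-z\bar\zeta}
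\]
is positive semidefinite, whence $P\ge0$. Since $\eta$ has no zero in $\D$, we have $|\psi|<1$ there, and $\varphi$ is a Carath\'eodory function.

Let $k=\deg\psi=\deg\varphi$, and write $(d,g)=\chi(d_0,g_0)$ with $d_0,g_0$ coprime. By the Fej\'er--Riesz theorem and the uniqueness of outer factors, $\rho\sigma=\chi\sigma_0$ with $\deg\sigma_0\le k$. Hence \eqref{kernel} is $\chi(z)\overline{\chi(\zeta)}$ times an identity of the same form with $k$ in place of $n$, and $\rank P\le k$.

For the opposite inequality, write $P=LL^*$, where $L$ has $\rank P$ columns, and put $F=v_nL/d$. By \eqref{kernel}, the families of rows $(1,zF(z))$ and $(\psi(z),\eta(z),F(z))$ have the same inner products. Thus there are constant matrices $M_i$ with $\psi=M_1+zFM_2$ and $F=M_3+zFM_4$. This is a realization of $\psi$ of dimension $\rank P$.

Finally, comparing coefficients in \eqref{kernel} gives
\[
h^*Ph=1-\rho^2,\qquad JPh=\mathbf d-\rho^2\boldsymbol\sigma,\qquad
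JPJ^*-P=\mathbf d\mathbf d^*-\mathbf g\mathbf g^*-\rho^2\boldsymbol\sigma\boldsymbol\sigma^* .
\]
Substituting $J=\Gamma+\boldsymbol\sigma h^*$ turns these equations into \eqref{riccati}.
\end{proof}

\section{The general interpolation problem}\label{sec:general}

Let $\nin$, $\non$ and $\nout$ be the numbers of conditions at nodes inside, on and outside $\T$. Their sum is $n+1$. Put
\[
\tau(z):=\prod_j(z-z_j)^{n_j},
\]
and let $\tau_{\rm in}$ and $\tau_{\rm out}$ be the factors belonging to the nodes inside and outside $\T$.

As in \cite{CL}, let $Z$ and $W$ be block diagonal, with $j$th blocks the lower triangular Toeplitz matrices whose first columns are $(z_j,1,0,\dots,0)^{\mathsf T}$ and $(w_{j0},\dots,w_{j,n_j-1})^{\mathsf T}$. Let $e$ be the column with a one in the first position of each block and zeros elsewhere, and put $V_k:=[e,Ze,\dots,Z^{k-1}e]$. Then \eqref{interp} reads $\varphi(Z)=W$.

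We call a polynomial pair $(d,g)$ of any degree \emph{admissible} if $b(Z)=2Wa(Z)$. Equivalently, $\tau$ divides $b-2\omega a$, where $\omega$ is the Hermite interpolation polynomial of the data $w=(w_{jk})$. If an admissible pair has $a(z_j)\ne0$, then $\varphi$ satisfies the conditions at $z_j$. If $a(z_j)=0$, then $d(z_j)=g(z_j)=0$. Admissible pairs form a module over the polynomials, and any two of them satisfy
\begin{equation}\label{det}
\tau\mid g_1d_2-g_2d_1 .
\end{equation}

A \emph{subproblem} is obtained by keeping an initial segment, possibly empty, of the conditions at each node. Suppose that the retained nodes satisfy $z_i\bar z_j\neq1$ for all $i,j$. With $Z,W,e$ formed from the retained data, the equation $E=ZEZ^*+ee^*$ then has a unique solution, and
\[
\Sigma:=WE+EW^*
\]
is the \emph{Pick matrix} of the subproblem. For simple nodes its entries are $(w_{i0}+\bar w_{j0})/(1-z_i\bar z_j)$. Passing to a smaller subproblem gives a principal submatrix. Let $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$ be the Pick matrices of all conditions inside and outside $\T$, respectively.

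Let $n_j^*$ be the multiplicity of $1/\bar z_j$ as a node, with $n_j^*=0$ if it is not a node, and put
\[
r_j:=n_j-\min(n_j,n_j^*),\qquad \nu:=\sum_{|z_j|>1}r_j .
\]
Keeping $r_j$ conditions at each $z_j$ removes all nodes on $\T$ and at least one node of each mirror pair. Let $\Sigma_{\rm red}$ be the Pick matrix of this subproblem. We define $\Wp$ to be the open set of data $w$ such that
\begin{itemize}
\item[(A)] $\Sigma_{\rm in}>0$;
\item[(B)] $\Sigma_{\rm red}$ has at least $\nu$ negative eigenvalues;
\item[(C)] $\re w_{j0}>0$ whenever $z_j\in\T$, and $w_{i0}+\bar w_{j0}\ne0$ whenever $z_i\bar z_j=1$.
\end{itemize}
Conditions on empty matrices are void. If all nodes lie in $\D$, only (A) remains, and this is the condition of \cite{CL}. If $z_i\bar z_j\ne1$ for all $i,j$, we recover the hypothesis in the introduction.

A simple sufficient condition for $w\in\Wp$ is
\begin{equation}\label{split}
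\Sigma_{\rm in}>0,\qquad \Sigma_{\rm out}<0,\qquad \re w_{j0}>0\ \text{ for } z_j\in\T .
\end{equation}
Indeed, $\Sigma_{\rm red}$ then has a negative definite principal submatrix of order $\nu$, and all $w_{j0}$ have positive real part. The data of the constant function $\frac12$ satisfy \eqref{split} for any nodes, since $E>0$ for nodes inside $\T$ and $E<0$ for nodes outside.

If $(d,g)$ is admissible for a subproblem with Pick matrix $\Sigma$, then
\begin{equation}\label{pickid}
a(Z)\Sigma\,a(Z)^*=d(Z)Ed(Z)^*-g(Z)Eg(Z)^* .
\end{equation}
We evaluate the right member by the linear substitution $z^i\bar\zeta^{\,l}\mapsto Z^iE(Z^*)^l$, under which
\begin{equation}\label{subst}
(1-z\bar\zeta)\,v_k(z)Hv_k(\zeta)^*\mapsto V_kHV_k^* .
\end{equation}

We call a pair $(q,p)$ \emph{lossless} if $q\ne0$ and $p=cq^\#$ for some $c\in\T$ and some formal degree $k\ge\deg q$. No stability is assumed. A coprime pair with $|p|=|q|$ on $\T$ is lossless, with $k=\max(\deg p,\deg q)$. For such a pair, the Schur--Cohn theorem \cite{KN} states that the $k\times k$ Hermitian matrix $H$ defined by
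\[
q(z)\overline{q(\zeta)}-p(z)\overline{p(\zeta)}=(1-z\bar\zeta)\,v_k(z)Hv_k(\zeta)^*
\]
has exactly $N(q)$ negative eigenvalues. If this coprime pair is admissible for a subproblem, then $q-p$ vanishes at no retained node. So \eqref{pickid} and \eqref{subst} give the classical bounds
\begin{equation}\label{SC}
\#\{\text{negative eigenvalues of }\Sigma\}\le N(q),\qquad \rank\Sigma\le k .
\end{equation}

\begin{proposition}\label{prop:poles}
If $w\in\Wp$, every admissible lossless pair $(q,p)$ satisfies $N(q)\ge\nout$.
\end{proposition}

\begin{proof}
Write $(q,p)=\chi(q_0,p_0)$ with $q_0,p_0$ coprime, and let $k_j:=\ord_{z_j}\chi$. Since $p=cq^\#$, the polynomial $\chi$ has the same order at $z$ and at $1/\bar z$ for every $z\ne0$. The pair $(q_0,p_0)$ is admissible for the subproblem that keeps $r_j':=\max(n_j-k_j,0)$ conditions at $z_j$.

Suppose that $z_i\bar z_j=1$ and $r_i',r_j'>0$, where $i=j$ is allowed. Then $\ell=\frac12(q_0+p_0)/(q_0-p_0)$ takes the values $w_{i0}$ and $w_{j0}$ at these nodes. Since $\ell(z)+\overline{\ell(1/\bar z)}\equiv0$, this contradicts (C). As $k_i=k_j$ whenever $z_i\bar z_j=1$, it follows that $k_j\ge\min(n_j,n_j^*)$ for every $j$. Hence
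\[
0\le r_j-r_j'\le k_j-\min(n_j,n_j^*).
\]

Put $\delta:=\sum_j(r_j-r_j')$. Group the nodes off $\T$ into classes $\{z_j,1/\bar z_j\}$, the class of $0$ being $\{0,\infty\}$. Each class has exactly one point in $\D$, where $\chi$ has order $k_j$, and at most one node with $r_j>0$. Summing over the classes gives
\[
N(\chi)\ge\sum_{|z_j|>1}\min(n_j,n_j^*)+\delta=\nout-\nu+\delta .
\]
The Pick matrix of the subproblem $(r_j')$ is obtained from $\Sigma_{\rm red}$ by deleting $\delta$ rows and the same columns. By (B) and interlacing, it has at least $\nu-\delta$ negative eigenvalues. Thus $N(q_0)\ge\nu-\delta$ by \eqref{SC}, and $N(q)=N(\chi)+N(q_0)\ge\nout$.
\end{proof}

\begin{proposition}\label{prop:proper}
If $w\in\Wp$, there is no admissible pair of degree at most $n$ with $d\ne0$, $N(d)=0$ and $|d|=|g|$ on $\T$.
\end{proposition}

\begin{proof}
Suppose there is one. Write $(d,g)=\chi(q_0,p_0)$, where $(q_0,p_0)$ is a coprime lossless pair of degree $k\le n-\deg\chi$. Form $\chi^\#$ with formal degree $\deg\chi$. Then $\chi^\#(d,g)$ is admissible and lossless, so $N(\chi^\#)\ge\nout$ by Proposition~\ref{prop:poles}. In other words, $\chi$ has at least $\nout$ zeros outside $\overline\D$.

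At a node $z_j\in\T$ we have $\ord_{z_j}\chi\ge n_j$. Otherwise $(q_0,p_0)$ would satisfy the first condition at $z_j$, forcing $\re w_{j0}=0$. Therefore $0\le k\le n-\nout-\non=\nin-1$. Since $\chi$ has no zero in $\D$, the pair $(q_0,p_0)$ is admissible for all conditions in $\D$. Now \eqref{SC} gives $\rank\Sigma_{\rm in}<\nin$, contradicting (A).
\end{proof}

The last tool is a version of Rouch\'e's theorem that allows contact on $\T$.

\begin{proposition}\label{prop:rouche}
Let $\psi$ be rational with $|\psi|\le1$ on $\overline\D$, let $(q,p)$ be lossless, and suppose that $F:=p-\psi q\not\equiv0$. Then
\[
\overline N(p)\ge N(F)+\sum_{\zeta\in\T}\mu_\zeta,\qquad
\mu_\zeta:=\begin{cases}\ord_\zeta F&\text{if }|\psi(\zeta)|<1,\\[2pt]
\lfloor\tfrac12\ord_\zeta F\rfloor&\text{if }|\psi(\zeta)|=1.\end{cases}
\]
\end{proposition}

\begin{proof}
The function $G:=F/p=1-\psi q/p$ is analytic near $\T$, and $\re G\ge0$ on $\T$. For $\varepsilon>0$, the function $G+\varepsilon$ has no zero on $\T$ and has winding number zero. Hence $\overline N(F+\varepsilon p)=\overline N(p)$. We locate zeros of $F+\varepsilon p=p(G+\varepsilon)$ as $\varepsilon\to0$.

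By Hurwitz' theorem, $N(F)$ of them tend to the zeros of $F$ in $\D$. At $\zeta\in\T$ there is a zero of order $\ord_\zeta p$. Let $k:=\ord_\zeta G$, so that $\ord_\zeta F=\ord_\zeta p+k$, with $k=0$ if $|\psi(\zeta)|<1$. It remains to find, when $k\ge1$, another $\lfloor k/2\rfloor$ zeros in $\D$ tending to $\zeta$.

Write $G(\zeta e^{ix})=\kappa x^k+O(x^{k+1})$ with $\kappa\ne0$. Then $\re(\kappa y^k)\ge0$ for real $y$, so $\kappa y^k+1$ has no real root. Its roots are equally spaced on a circle about the origin, so at least $\lfloor k/2\rfloor$ of them have positive imaginary part. Put $x=\varepsilon^{1/k}y$. Then $(G+\varepsilon)/\varepsilon\to\kappa y^k+1$ locally uniformly in $y$, and Hurwitz' theorem gives the required zeros.
\end{proof}

\section{Main theorems}\label{sec:main}

By a \emph{solution for} $(w,\sigma)$ we mean an admissible pair $(d,g)$ of degree at most $n$, with $d(0)=1$ and $N(d)=0$, that satisfies \eqref{pos} for some $\rho>0$.

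Let $\mathcal P_n$ be the set of pairs of degree at most $n$ with $d(0)=1$ and $|g|<|d|$ on $\overline\D$. For $\sigma\in\Sn$, let $\mathcal P_n(\sigma)$ consist of those pairs in $\mathcal P_n$ whose spectral polynomial is $\sigma$. Spectral factorization of strictly positive trigonometric polynomials is real-analytic. Hence $\sigma$ and $\rho$ are real-analytic functions on $\mathcal P_n$, and $\mathcal P_n(\sigma)$ is a manifold with global coordinate $g/\rho$.

\begin{theorem}\label{thm:main}
Let the nodes be arbitrary points of $\mathbb C$, with arbitrary multiplicities.
\begin{itemize}
\item[(i)] Let $w\in\Wp$. For each $\sigma\in\cSn$ that vanishes at no node on $\T$, there is exactly one solution for $(w,\sigma)$. Every Carath\'eodory function of degree at most $n$ satisfying \eqref{interp} comes from such a solution. If $\sigma$ vanishes at no node, the function $\varphi$ given by the solution is a Carath\'eodory function satisfying \eqref{interp}.
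\item[(ii)] The solution is a real-analytic function of $(w,\sigma)\in\Wp\times\Sn$.
\item[(iii)] For fixed $w\in\Wp$, it defines a diffeomorphism from $\Sn$ onto the set of admissible pairs in $\mathcal P_n$. For fixed $\sigma\in\Sn$ vanishing at no node, it defines a diffeomorphism from $\Wp$ onto the open subset of $\mathcal P_n(\sigma)$ where $a$ vanishes at no node and the data of $\varphi$ lie in $\Wp$.
\end{itemize}
\end{theorem}

\begin{proof}
In Steps 1--4 we divide each solution by $\rho$. It then satisfies
\begin{equation}\label{scaled}
dd^\#-gg^\#=\sigma\sigma^\#,\qquad d(0)>0 .
\end{equation}
For $c\in\T$ put $\alpha:=d^\#+cg^\#$. With formal degree $2n$ for $d\alpha$, we have the identity
\begin{equation}\label{key}
g\alpha-c\,(d\alpha)^\#=-c\,(dd^\#-gg^\#).
\end{equation}

\emph{Step 1: uniqueness.} Let $(d_1,g_1)$ and $(d_2,g_2)$ be solutions for the same $(w,\sigma)$, as in (i), and suppose that $\psi_1\ne\psi_2$. The modulus of $\psi_2$ is less than one on $\overline\D$ except at finitely many points. So we can choose $c\in\T$ such that $1+\bar c\psi_2$ has no zero in $\overline\D$. Then $\alpha_2=(d_2+\bar cg_2)^\#$ has $n$ zeros in $\overline\D$, and on $\T$ it has the same zeros as $d_2$, with the same orders. Using this $c$ for both solutions, define
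\[
q:=d_1\alpha_1-d_2\alpha_2,\qquad p:=g_1\alpha_1-g_2\alpha_2 .
\]
This pair is admissible, and $p=cq^\#$ with formal degree $2n$, by \eqref{scaled} and \eqref{key}. Moreover,
\[
F:=p-\psi_1q=(\psi_1-\psi_2)\,d_2\alpha_2\not\equiv0 .
\]
In particular $q\ne0$, so $(q,p)$ is lossless.

At each node $z_j\in\overline\D$ we have $d_1d_2\ne0$ and $|\psi_1|<1$. For nodes on $\T$ this holds because $\sigma(z_j)\ne0$. By \eqref{det}, $\psi_1-\psi_2$ vanishes at $z_j$ to order at least $n_j$. This factor therefore contributes at least $\nin+\non$ to the bound in Proposition~\ref{prop:rouche}. The factor $d_2\alpha_2$ contributes a further $n$, since each zero of $\alpha_2$ on $\T$ is doubled by $d_2$ and is not a node. Consequently
\begin{equation}\label{count}
N(q)=2n-\overline N(p)\le 2n-(n+\nin+\non)=\nout-1,
\end{equation}
which contradicts Proposition~\ref{prop:poles}.

Thus $\psi_1=\psi_2$, and \eqref{scaled} gives $|d_1|=|d_2|$ on $\T$. Both polynomials are outer and positive at $0$. Hence $d_1=d_2$ and $g_1=g_2$.

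\emph{Step 2: local solvability.} An admissible pair of degree at most $n$ is determined by $a$, which is arbitrary, since $b$ is the remainder of $2\omega a$ modulo $\tau$. The equations $dd^\#-gg^\#=\sigma\sigma^\#$ and $\operatorname{Im}d(0)=0$ are thus $2n+2$ real polynomial equations in $2n+2$ real unknowns, with parameters $(w,\sigma)$. We show that their Jacobian is nonsingular at any solution with $(w,\sigma)\in\Wp\times\Sn$. At such a solution, $|g|<|d|$ on $\overline\D$.

A null vector of the Jacobian is an admissible pair $(\dot d,\dot g)$, with $\dot d(0)$ real, along which the derivative of $dd^\#-gg^\#$ vanishes. Take $c=1$, and put
\[
\dot\alpha:=\dot d^\#+\dot g^\#,\qquad q:=\dot d\alpha+d\dot\alpha,\qquad p:=\dot g\alpha+g\dot\alpha .
\]
The pair $(q,p)$ is admissible, and differentiating \eqref{key} gives $p=q^\#$. Furthermore,
\[
p-\psi q=(d\dot g-g\dot d)\,\alpha/d .
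\]
Here $\alpha$ has $n$ zeros in $\D$, and $\tau$ divides $d\dot g-g\dot d$. If $d\dot g-g\dot d\neq0$, Proposition~\ref{prop:rouche} again gives \eqref{count}, which is impossible.

Hence $\dot g=\psi\dot d$, and the linearized equation becomes $|\sigma|^2\re(\dot d/d)=0$ on $\T$. So $\dot d/d$ is an imaginary constant. It is real at $0$, and therefore $\dot d=\dot g=0$.

By the implicit function theorem, the solution extends real-analytically to all nearby $(w,\sigma)$. The extended $d$ still has no zero in $\overline\D$.

\emph{Step 3: limits.} Let $(w^k,\sigma^k)\to(w,\sigma)\in\Wp\times\cSn$, and let $(d_k,g_k)$ be solutions for $(w^k,\sigma^k)$. Suppose they are unbounded. Dividing by their norms and passing to a subsequence, we get a nonzero pair that is admissible for $w$ and has $|d|=|g|$ on $\T$. Then $d\ne0$, and $N(d)=0$ by Hurwitz' theorem. This contradicts Proposition~\ref{prop:proper}.

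So the sequence is bounded. Every limit point is admissible for $w$ and satisfies the equation in \eqref{scaled}. In particular $d\neq0$, and Hurwitz' theorem shows that it is a solution for $(w,\sigma)$.

\emph{Step 4: existence.} By Steps 2 and 3, the set of $(w,\sigma)$ having a solution is open and closed in $\Wp\times\Sn$. As $\Sn$ is connected, it suffices to find for each $w\in\Wp$ one admissible pair of degree at most $n$ with $|g|<|d|$ on $\overline\D$. After scaling, such a pair is a solution for some $\sigma\in\Sn$.

If $\nout=0$, then (B) is void and $\Wp$ is convex. It contains the data of the constant $\frac12$, for which $(\sigma,0)$ is a solution. By connectedness, solutions exist throughout $\Wp\times\Sn$.

If $1\le\nout\le n$, apply the preceding case to the conditions at the nodes in $\overline\D$. This gives a pair of degree at most $n-\nout$. Multiplying it by $\tau_{\rm out}$ gives the required pair.

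If $\nout=n+1$, then (B) says that the full Pick matrix is negative definite. Its first diagonal entry shows that $\re w_{00}>0$. Take $a=\tau/(z-z_0)$ and $b=2w_{00}a$.

This proves existence for $\sigma\in\Sn$, and Step 3 extends it to $\cSn$. Together with Steps 1 and 2, it also proves (ii).

\emph{Step 5: the remaining assertions.} Suppose that a solution has $a(z_j)=0$. Then $d(z_j)=g(z_j)=0$, so $|z_j|\ge1$ and $\sigma(z_j)\sigma^\#(z_j)=0$. Now $\sigma^\#$ has no zero outside $\overline\D$, and on $\T$ it has the same zeros as $\sigma$. Hence $\sigma(z_j)=0$. So \eqref{interp} holds when $\sigma$ vanishes at no node, and $\varphi$ is a Carath\'eodory function by Proposition~\ref{prop:kernel}.

Conversely, write a Carath\'eodory interpolant of degree at most $n$ as $b/2a$ in lowest terms. The corresponding pair is admissible and has $N(d)=0$, so we may take $d(0)=1$. On $\T$, the function $|d|^2-|g|^2=\re(b\bar a)$ is nonnegative. It is positive at the nodes on $\T$ by (C), and it is not identically zero by Proposition~\ref{prop:proper}. Its Fej\'er--Riesz factorization provides $\sigma$ and $\rho$. This completes (i).

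The two maps in (iii) are bijective by (i) and real-analytic by (ii). Their inverses are spectral factorization and evaluation of the derivatives of $\varphi$ at the nodes, which are real-analytic as well.
\end{proof}

If the data are self-conjugate and $\sigma$ is real, uniqueness shows that the solution is real. The diffeomorphisms therefore restrict to the real setting of \cite{CL}.

We now return to the Riccati-type equation. Let $n\ge1$ and $z_0=0$. Let $\Wp^0$ be the set of $w\in\Wp$ with $w_{00}=\frac12$ and $w_{j0}\ne-\frac12$ for all $j$. The last requirement is automatic at nodes in $\overline\D$. The confluent Vandermonde matrix $V:=V_{n+1}$ is invertible, so the formulas of \cite{CL},
\[
D:=(W+\tfrac12I)^{-1}(W-\tfrac12I),\qquad
\begin{bmatrix}u&U\end{bmatrix}:=\begin{bmatrix}0&I_n\end{bmatrix}V^{-1}DV,
\]
still define a vector $u$ and a square matrix $U$. The CEE is
\begin{equation}\label{CEE}
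P=\Gamma(P-Phh^*P)\Gamma^*+\mathbf g(P)\mathbf g(P)^*,\qquad
\mathbf g(P):=u+U\boldsymbol\sigma+U\Gamma Ph .
\end{equation}

\begin{theorem}\label{thm:CEE}
Let $n\ge1$ and $z_0=0$, the other nodes being arbitrary. Let $w\in\Wp^0$, and let $\sigma\in\cSn$ vanish at no node on $\T$. Then \eqref{CEE} has exactly one Hermitian solution with $P\ge0$ and $h^*Ph<1$. The solution in Theorem~\ref{thm:main} is given by
\begin{equation}\label{recover}
d(0)=1,\quad g(0)=0,\quad \mathbf d=\boldsymbol\sigma+\Gamma Ph,\quad \mathbf g=\mathbf g(P),\quad \rho=\sqrt{1-h^*Ph},
\end{equation}
and $\rank P=\deg\varphi$. Moreover, $P$ is real-analytic on $\Wp^0\times\Sn$. In particular, for fixed $\sigma\in\Sn$, the pairs $(w,P)$ form a real-analytic manifold, and its projection onto $\Wp^0$ is a diffeomorphism.
\end{theorem}

\begin{proof}
Admissibility is equivalent to $g(Z)e=Dd(Z)e$. The first row of $D$ is zero, and the first row of $V$ is $(1,0,\dots,0)$. Hence a pair of degree at most $n$ with $d(0)=1$ is admissible exactly when $g(0)=0$ and $\mathbf g=u+U\mathbf d$.

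By Proposition~\ref{prop:kernel}, \eqref{recover} is therefore a bijection between the solutions of \eqref{CEE} with $P\ge0$, $h^*Ph<1$ and the solutions for $(w,\sigma)$. The same proposition gives $\rank P=\deg\varphi$. By \eqref{kernel}, the entries of $P$ are polynomials in $\rho$ and in the coefficients of $d,g,\sigma$ and their conjugates. The assertions now follow from Theorem~\ref{thm:main}.
\end{proof}

The next theorem shows to what extent the conditions defining $\Wp$ are needed.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If a solution exists for some $\sigma\in\cSn$ vanishing at no node, then {\rm(A)} and {\rm(C)} hold. In particular, if also $\nu=0$, then $w\in\Wp$.
\item[(ii)] Let $\nin=n$ and $|z_m|>1$, and suppose that $1/\bar z_m$ is not a node. If a solution exists for $\sigma=\tau_{\rm in}^\#$, then $w\in\Wp$.
\item[(iii)] Let $n\ge1$, let $z_m$ be a simple node with $|z_m|>1$, and suppose that $1/\bar z_m$ is not a node. Then there are data satisfying {\rm(A)} and {\rm(C)}, for which $\Sigma_{\rm red}$ has exactly $\nu-1$ negative eigenvalues, and a $\sigma\in\Sn$ vanishing at no node, that admit two different interpolants.
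\end{itemize}
\end{theorem}

\begin{proof}
(i) For the conditions in $\D$, equations \eqref{kernel}, \eqref{pickid} and \eqref{subst} give
\[
a(Z)\Sigma_{\rm in}a(Z)^*=\rho^2\sigma(Z)E\sigma(Z)^*+V_nPV_n^*>0,
\]
which proves (A). If $z_i\bar z_j=1$, then \eqref{kernel} gives
\[
a(z_i)\overline{a(z_j)}\,(w_{i0}+\bar w_{j0})=\rho^2\sigma(z_i)\overline{\sigma(z_j)},
\]
which proves (C).

(ii) This $\sigma$ belongs to $\Sn$ and vanishes at no node, so (A) and (C) hold. Since $|\sigma|=|\tau_{\rm in}|$ on $\T$, identity \eqref{kernel} also holds with $\tau_{\rm in}$ in place of $\sigma$ and some Hermitian $P'$ in place of $P$. For the full problem we obtain
\[
a(Z)\Sigma\,a(Z)^*=\rho^2\tau_{\rm in}(Z)E\tau_{\rm in}(Z)^*+V_nP'V_n^* .
\]
The first $n$ rows of $V_n$ form an invertible matrix, so there is a vector $\xi$ with last entry one and $V_n^*\xi=0$. Also $\tau_{\rm in}(Z)=\operatorname{diag}(0,\dots,0,\tau_{\rm in}(z_m))$. The value of the above form at $\xi$ is thus $\rho^2|\tau_{\rm in}(z_m)|^2/(1-|z_m|^2)<0$. This proves (B).

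(iii) Put $\tau_1:=\tau/(z-z_m)$ and $l(z):=1-z/z_m$. By assumption, $\tau_1\tau_1^\#$ does not vanish at $z_m$. For small $t_0>0$ there are $\sigma\in\Sn$ and $\rho>0$ with
\[
ll^\#-t_0\tau_1\tau_1^\#=\rho^2\sigma\sigma^\# .
\]
At each node outside $\overline\D$, exactly one term on the left vanishes. Hence $\sigma$ vanishes at no node.

For $t>0$, let $d_t$ be the outer polynomial of degree at most $n$ with $d_t(0)>0$ and
\[
d_td_t^\#=\rho^2\sigma\sigma^\#+t\tau_1\tau_1^\#=ll^\#+(t-t_0)\tau_1\tau_1^\# .
\]
It is continuous in $t$, and $d_t(z_m)=0$ exactly when $t=t_0$. So for a sufficiently large $\beta>1$, the equation $\sqrt t\,|\tau_1(z_m)|=\beta|d_t(z_m)|$ has a root on each side of $t_0$. For each root take $g=\kappa\tau_1$, where $|\kappa|^2=t$ and the argument of $\kappa$ is chosen so that $g(z_m)=\beta d_t(z_m)$.

After scaling, both pairs are solutions for $\sigma$ and for the same data. These are $w_{m0}=\frac12(1+\beta)/(1-\beta)$ at $z_m$, and the data of the constant $\frac12$ at all other nodes. The interpolants differ, because $|\psi|^2=t|\tau_1|^2/(\rho^2|\sigma|^2+t|\tau_1|^2)$ on $\T$.

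Conditions (A) and (C) hold by (i). The other nodes outside $\T$ give a negative definite principal submatrix of $\Sigma_{\rm red}$ of order $\nu-1$. By Theorem~\ref{thm:main}, there cannot be $\nu$ negative eigenvalues.
\end{proof}

Thus, when $\nu=0$ and in the situation of (ii), $\Wp$ is exactly the set of data that have a solution for every $\sigma\in\Sn$. For other configurations of nodes we do not claim that (B) is necessary. When all nodes lie in $\overline\D$, part (i) shows that the second diffeomorphism in Theorem~\ref{thm:main}(iii) is onto all of $\mathcal P_n(\sigma)$. For real normalized data at nodes in $\D$, we recover Theorems 1 and 2 of \cite{CL}.

\section{Solving the CEE by homotopy continuation}\label{sec:homotopy}

In \cite{CL} the CEE is solved along the path $(\lambda u,\lambda U)$, $0\le\lambda\le1$. The same path is available on the subclass \eqref{split}.

\begin{proposition}
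Let $\sigma\in\Sn$, and let $w\in\Wp^0$ satisfy \eqref{split}. For each $\lambda\in[0,1]$, the CEE with parameters $(\lambda u,\lambda U)$ has exactly one solution $P(\lambda)\ge0$ with $h^*P(\lambda)h<1$. It is real-analytic in $\lambda$, and $P(0)=0$.
\end{proposition}

\begin{proof}
The diagonal entries of $D$ lie in $\D$. The parameters $(\lambda u,\lambda U)$ correspond to the data $W(\lambda)=(I-\lambda D)^{-1}-\frac12I$, whose diagonal entries have positive real part. As computed in \cite{CL}, a Pick matrix of these data is congruent to
\[
E-\lambda^2DED^*=(1-\lambda^2)E+\lambda^2(E-DED^*).
\]
The matrices $E$ and $E-DED^*$ are both positive definite for the nodes inside $\T$, and both negative definite for those outside. So \eqref{split} holds along the path, and Theorem~\ref{thm:CEE} applies. At $\lambda=0$ the equation is satisfied by $P=0$.
\end{proof}

For other $w\in\Wp^0$, Step 4 in the proof of Theorem~\ref{thm:main} supplies a starting point. One solves the problem at the nodes in $\overline\D$, multiplies the result by $\tau_{\rm out}$, and then moves $\sigma$ along a path in $\Sn$.

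\subsection*{An example}

Take $n=1$, $z_0=0$ and $z_1=2$, with $\psi(0)=0$ and $\psi(2)=\beta\ne1$. The Pick matrix is congruent to
\[
\begin{bmatrix}1&1\\1&\frac13(|\beta|^2-1)\end{bmatrix}.
\]
So $w\in\Wp$ if and only if $|\beta|<2$, whereas \eqref{split} requires $|\beta|<1$. The CEE reads
\[
P=|\sigma_1|^2P(1-P)+|\beta|^2\left|\tfrac12+\sigma_1(1-P)\right|^2 .
\]
For $|\beta|<2$ and $|\sigma_1|\le1$, it has exactly one root in $[0,1)$. For $|\beta|>2$, it has no such root when $\sigma_1=0$, and two when $-1<\sigma_1<-\frac12$. In the last case the right member exceeds the left at $P=0$ and $P=1$, and is smaller at $P=1+1/(2\sigma_1)$.

\section{An application to robust control}\label{sec:control}

Consider a continuous-time plant $B(s)/A(s)$, where $A,B$ are coprime real polynomials and $\deg B<\deg A=k$. A strictly proper controller of order $k$ is a real pair $(X,Y)$ with $X$ monic of degree $k$ and $\deg Y<k$. Its transfer function is $Y/X$, and common factors are allowed. It is stabilizing if $AX+BY$ is a Hurwitz polynomial, and the sensitivity function is $S=AX/(AX+BY)$.

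Fix $\gamma>1$ and put $\psi=S/\gamma$. We prescribe $S=0$ at all zeros of $A$ and $S=1$ at all zeros of $B$, stable or not, with their multiplicities. We also prescribe $S=1$ at infinity with multiplicity $k-\deg B+1$. These are $2k+1$ conditions, so $n=2k$. We transfer them to the $z$-plane by $z=(s_0-s)/(s_0+s)$, where $s_0>0$ and $A(-s_0)B(-s_0)\ne0$. As $\gamma\to\infty$ the data tend to those of the constant $\frac12$, so they lie in $\Wp$ for all large $\gamma$.

\begin{corollary}\label{cor}
If these data lie in $\Wp$, the spectral polynomial defines a diffeomorphism from the set of all strictly proper stabilizing controllers of order $k$ with $\|S\|_\infty<\gamma$ onto the set of real polynomials in $\mathcal S_{2k}$.
\end{corollary}

\begin{proof}
In the variable $s$, a pair of degree at most $2k$ is admissible exactly when $\gamma g=AX$ and $d-\gamma g=BY$, with $\deg X\le k$ and $\deg Y<k$. Up to scaling, it lies in $\mathcal P_n$ exactly when $d=AX+BY$ is Hurwitz of degree $2k$ and $\|S\|_\infty<\gamma$. In that case $\deg X=k$, and the scaling can be fixed by making $X$ monic. Now apply the real form of Theorem~\ref{thm:main}(iii).
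\end{proof}

As an illustration, take the design example of \cite{CL}, where $\gamma=1.8$ and
\[
B=-8s^2+62s+200,\qquad A=sM(s),\qquad M=10s^3+8s^2+7s+0.5 .
\]
There only the conditions in the closed right half-plane are imposed. This gives a family with four free spectral zeros, and the reported controller cancels the stable factor $M$.

In our formulation, $\Sigma_{\rm red}$ involves the unstable zero $s_1\approx10.2008$, the stable zero $s_2\approx-2.4508$ and the three stable zeros of $M$. Thus $\nu=4$. Conditions (A) and (C) hold because $\gamma>1$. The zeros of $M$ give a negative definite block of order three. With $x_i:=M(-s_i)/(\gamma M(s_i))$, the Schur complement of this block is congruent to
\[
\left[\frac{1-x_ix_j}{s_i+s_j}\right]_{i,j=1}^2\approx
\begin{bmatrix}0.0379&0.0664\\0.0664&0.0088\end{bmatrix}.
\]
The determinant is negative, so (B) holds. The simpler condition \eqref{split} fails here, since the last entry is positive. By Corollary~\ref{cor}, eight spectral zeros parameterize all strictly proper stabilizing controllers of order four with $\|S\|_\infty<1.8$, including those that cancel nothing in the plant.

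\end{document}
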